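\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lap}{\triangle_\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Ra}{\mathrm{Ra}}

\title{When Rapid Stabilization of the Linearized\\ Rayleigh--B\'enard Layer Needs Three Wall Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fluid layer heated from below can be actuated through the tangential velocity, the temperature, and the normal velocity of its upper plate. Krstic and Lavretsky use all three to give the linearized, two-dimensional, horizontally periodic layer any decay rate. We determine exactly when three inputs are necessary. At an explicit set of resonant parameters, indexed by triples of integers of equal parity, the no-slip Rayleigh--B\'enard operator at one wavenumber has a stable eigenvalue of multiplicity three. Its eigenfunctions are trigonometric polynomials, and in the simplest family one of them has the temperature profile $\sin^5\pi y$. No two inputs per wavenumber, on the plates or inside the fluid, can then make the layer decay faster than this mode. Resonance is the only obstruction. Without it, the tangential velocity and the temperature of the upper plate assign any rate, and also bring every state to zero in any positive time. No layer is resonant below $\Ra_*=43{,}103.7\ldots$, and every Rayleigh number from $\Ra_*$ on is resonant for some Prandtl number and period.
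\end{abstract}

\section{Introduction}

\subsection{Problem}

A plate that bounds a heated layer of fluid has three ways of acting on it. It can slide, it can change its temperature, and it can let fluid through. Krstic and Lavretsky \cite{KL26} prove that the three together give the linearized Rayleigh--B\'enard (RB) layer any decay rate, whatever the Rayleigh number $\Ra$ and the Prandtl number $\Pra$.

The three inputs have unequal roles in that design. The tangential velocity $U_c$ and the temperature $T_c$ move infinitely many eigenvalues. The normal velocity $V_c$ is used on finitely many. It enters because the Hautus test, run with the other two inputs, leaves one Cauchy datum of a sixth-order equation undetermined \cite[Sec.~III-B]{KL26}. It is also the only input that requires a porous plate.

We ask whether the third input can be removed. For most layers it can, and for an explicit set of layers it cannot. On that set the failure is not particular to the pair $(U_c,T_c)$: an eigenvalue has multiplicity three, the largest that the boundary value problem allows, and this defeats every pair of actuators. The eigenvalue is stable, so it limits the rate of decay and does not prevent stabilization. All results concern the linearized layer, and inputs are counted per horizontal wavenumber, as in \cite{KL26}.

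\subsection{Literature}

The sixth-order equation of the layer between rigid plates is classical \cite{PS40}. So is the principle that a parabolic plant needs as many inputs as the largest geometric multiplicity among the eigenvalues to be moved; see Fattorini \cite{Fat66} and Badra and Takahashi \cite{BT14}. What has to be found, plant by plant, is which multiplicities occur and which modes a given wall input misses.

For scalar equations, integer conditions on the characteristic roots give Rosier's critical lengths for the Korteweg--de Vries equation \cite{Ros97} and Cerpa's critical parameters for the Kuramoto--Sivashinsky equation \cite{Cer10}. Our resonances are of this kind. For the latter equation, Bhan, Krstic and Shi \cite{BKS26} show that two inputs always suffice and are needed at double eigenvalues.

For the fluid plants treated by Fredholm backstepping, less is known about necessity. In the Poiseuille channel, Krstic \cite{K26} shows that one wall velocity fails at a geometrically double eigenvalue, and leaves open whether such an eigenvalue exists. In the Cahn--Hilliard--Navier--Stokes channel, Krstic and Munteanu \cite{KM26} exhibit a plant that needs both phase inputs, while the need for both velocity inputs rests on that same open question. For the RB layer, \cite{KL26} proves sufficiency only. We know of no earlier example of a triple eigenvalue of its operator at a single wavenumber.

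Controllability from one wall is known for simpler linearizations, on states with zero horizontal mean. Chowdhury, Mitra and Renardy \cite{CMR18} prove null controllability of the Stokes channel by the normal velocity. Le Balc'h \cite{LB19} linearizes the Boussinesq equations about an isothermal fluid, where the coupling runs in one direction only. He proves approximate controllability by the wall temperature for all but countably many diffusivities below the viscosity, and for all diffusivities once the normal velocity is added.

Our positive results use Rellich's multiplier \cite{Rel40}, the passage from a resolvent inequality to wave packets \cite{RTTT05}, the moment method \cite{FR71} in block form \cite{BBM20}, and series in the derivatives of a Gevrey function \cite{LMR00}. The idea of handling two close eigenvalues with the two inputs $U_c$ and $T_c$ is from \cite{KL26}.

\subsection{Contributions}

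\begin{itemize}
\item\emph{The three inputs of \cite{KL26} cannot be reduced to two for all layers.} We construct triple eigenvalues in closed form and prove that there are no others. With the Prandtl number and the period free, they occur exactly for $\Ra\ge\Ra_*\approx43{,}104$, about $25$ times the Rayleigh number of onset. For every layer we find the best decay rate that two inputs per wavenumber can attain, and we attain it with $U_c$ and $T_c$.
\end{itemize}

Two further results show that this obstruction is the only one.

\begin{itemize}
\item\emph{The pair $(U_c,T_c)$ misses a mode only at a triple eigenvalue.} A first integral shows that a mode with no shear stress and no heat flux at one plate has none at the other. Two reflections then make the mode periodic across the layer. As a consequence, the Fredholm design of \cite{KL26} runs with $V_c\equiv0$ on every nonresonant layer.
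\item\emph{A nonresonant layer is null controllable in any time from an impermeable plate.} We prove a Hautus inequality that is uniform in the spectral parameter and in the wavenumber. It yields smooth controls, with no Diophantine condition on the Prandtl number, however close the viscous and the thermal eigenvalues come.
\end{itemize}

\section{Linearized layer and its actuators}\label{sec:model}

Let $\Pra,\Ra,L>0$ and $\Omega\coloneqq(\mathbb R/L\mathbb Z)\times(0,1)$. Small perturbations of the conductive state obey
\begin{subequations}\label{eq:layer}
\begin{gather}
u_t=-p_x+\Pra\Delta u,\qquad v_t=-p_y+\Pra\Delta v+\Pra\Ra\,\theta,\qquad u_x+v_y=0,\qquad\theta_t=\Delta\theta+v,\\
(v,u,\theta)=(0,0,0)\ \text{ at }y=0,\qquad(v,u,\theta)=(V_c,U_c,T_c)\ \text{ at }y=1 .
\end{gather}
\end{subequations}
For $V_c\equiv0$ the state space $\cH$ consists of the real fields $(u,v,\theta)\in L^2(\Omega)^3$ with $u_x+v_y=0$ and with $v=0$ on both plates. The energy is $E\coloneqq\|u\|^2+\|v\|^2+\Pra\Ra\|\theta\|^2$, with the norms of $L^2(\Omega)$.

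The Fourier coefficients at the wavenumbers $\alpha_m\coloneqq2\pi m/L$ evolve independently, and the one at $-m$ is the conjugate of the one at $m$. For $\alpha>0$ put $\Lap\coloneqq\partial_{yy}-\alpha^2$ and $R\coloneqq\Ra\,\alpha^2$. The coefficients $X=(V,\theta)$ of $(v,\theta)$ form the \emph{plant} $(\Pra,\Ra,\alpha)$:
\begin{subequations}\label{eq:plant}
\begin{gather}
\Lap V_t=\Pra\Lap^2V-\Pra R\,\theta,\qquad\theta_t=\Lap\theta+V,\\
(V,V_y,\theta)(0)=0,\qquad(V,V_y,\theta)(1)=(V_c,-i\alpha U_c,T_c).
\end{gather}
\end{subequations}
For functions of $y$, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(0,1)$, and $\|V\|_\alpha^2\coloneqq\|V'\|^2+\alpha^2\|V\|^2$. The plant operator acts in $\cX\coloneqq H^1_0\times L^2$, with $\|X\|_\cX^2\coloneqq\|V\|_\alpha^2+\Pra R\|\theta\|^2$, by
\begin{equation}
\cA X\coloneqq\big(\Pra\Lap^{-1}(\Lap^2V-R\theta),\ \Lap\theta+V\big),\qquad\mathcal D(\cA)\coloneqq(H^3\cap H^2_0)\times(H^2\cap H^1_0),
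\end{equation}
where $\Lap^{-1}$ is the Dirichlet inverse. We write
\begin{equation}\label{eq:beta}
\beta[X]\coloneqq\big(\Pra\,V''(1),\ -\Pra\Ra\,\alpha\,\theta'(1)\big),\qquad\kappa\coloneqq\sqrt{\Pra\Ra},\qquad\mu\coloneqq\min(1,\Pra).
\end{equation}
Up to nonzero factors, the entries of $\beta[X]$ are the shear stress and the heat flux of $X$ at the upper plate.

\begin{proposition}[Plant is diagonal in an orthonormal basis; {\cite[Props.~1--4]{KL26}}]\label{prop:KL}
Fix $\Pra,\Ra,\alpha>0$.
\begin{itemize}
\item[(i)] $\cA$ is self-adjoint with compact resolvent. Let $X_j=(V_j,\theta_j)$ be a real orthonormal eigenbasis, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The coordinates $z_j\coloneqq\ip X{X_j}_\cX/\alpha$ of a solution of \eqref{eq:plant} satisfy
\begin{equation}\label{eq:modal}
\dot z_j=\lambda_jz_j+\beta_j\cdot(iU_c,T_c)+\alpha^{-1}\Pra\,V_j'''(1)\,V_c,\qquad\beta_j\coloneqq\beta[X_j]\in\mathbb R^2,\qquad|\beta_j|=O(j).
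\end{equation}
\item[(ii)] In the variables $(V,\sqrt{\Pra R}\,\theta)$, in which the norm does not involve $\Pra$ or $\Ra$, one has $\cA=\cS+\kappa\cK$. Here $\cS\coloneqq\operatorname{diag}(\Pra\Lap^{-1}\Lap^2,\Lap)$, and $\cK$ is self-adjoint, depends only on $\alpha$, and has $\|\cK\|\le1$. Both commute with the reflection $y\mapsto1-y$.
\item[(iii)] The eigenvalues of $\cS$ are $\delta_n\coloneqq-(\alpha^2+n^2\pi^2)$ and $\lambda^S_n\coloneqq-\Pra(\alpha^2+\sigma_n^2)$, $n\ge1$. The numbers $\sigma_n=(n+1)\pi+O(1/n)$ are the positive roots, in increasing order, of the two equations
\begin{equation}\label{eq:roots}
\sigma\tan\tfrac\sigma2=-\alpha\tanh\tfrac\alpha2,\qquad\sigma\cot\tfrac\sigma2=\alpha\coth\tfrac\alpha2 .
\end{equation}
In each family the eigenvector is symmetric about $y=\frac12$ for odd $n$ and antisymmetric for even $n$.
\end{itemize}
\end{proposition}

The dot product in \eqref{eq:modal} is bilinear. Solutions are understood through \eqref{eq:modal}; for smooth wall data they are the usual weak solutions. When $V_c=0$, the wavenumber $\alpha$ contributes $L\|z\|^2_{\ell^2}$ to $E$.

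For the lower bounds we allow the inputs to enter in any way.

\begin{definition}[Actuators and rates]\label{def:act}
An \emph{$r$-input actuator} of a plant is a sequence of vectors $\gamma_j\in\mathbb C^r$, acting by
\begin{equation}\label{eq:act}
\dot z_j=\lambda_jz_j+\gamma_j\cdot w,\qquad w\in L^1_{\rm loc}([0,\infty);\mathbb C^r).
\end{equation}
It \emph{attains the rate} $\omega$, with overshoot $C$, if for every $z(0)\in\ell^2$ some input $w$ gives $\|z(t)\|_{\ell^2}\le Ce^{-\omega t}\|z(0)\|_{\ell^2}$ for all $t\ge0$.
\end{definition}

Each input may be any fixed combination of wall data on the two plates, body forces and heat sources, chosen with knowledge of the plant. The signal $w$ may be open-loop, or may come from a static, dynamic or nonlinear feedback. By \cite[Thm.~3]{KL26}, the three-input actuator $(V_c,U_c,T_c)$ attains every rate at every plant.

\section{Resonance and main results}\label{sec:main}

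\subsection{Resonant layers and rate theorem}

\begin{definition}[Resonance]\label{def:res}
The plant $(\Pra,\Ra,\alpha)$ is \emph{resonant with rate} $\Lambda$ if there are integers $1\le n_1<n_2<n_3$, all odd or all even, such that, with $s_i\coloneqq\alpha^2+n_i^2\pi^2$,
\begin{equation}\label{eq:res}
\chi(s)\coloneqq s\,(s-\Lambda)(s-\Lambda/\Pra)-\Ra\,\alpha^2=(s-s_1)(s-s_2)(s-s_3)\qquad\text{for all }s .
\end{equation}
The layer $(\Pra,\Ra,L)$ is resonant if one of its plants $(\Pra,\Ra,\alpha_m)$, $m\ge1$, is. We denote by $\Lambda_*$ the least resonant rate of the layer, and set $\Lambda_*\coloneqq\infty$ for a nonresonant layer.
\end{definition}

With $e_1\coloneqq s_1+s_2+s_3$ and $e_2\coloneqq s_1s_2+s_1s_3+s_2s_3$, condition \eqref{eq:res} reads
\begin{equation}\label{eq:param}
\Ra=\frac{s_1s_2s_3}{\alpha^2},\qquad\frac{(1+\Pra)^2}{\Pra}=\frac{e_1^2}{e_2},\qquad\Lambda=\frac{\Pra}{1+\Pra}\,e_1>0 .
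\end{equation}
Thus a triple and a wavenumber produce a resonance if and only if $e_1^2\ge4e_2$. They fix $\Ra$, and they fix $\Pra$ up to the exchange $\Pra\leftrightarrow1/\Pra$. Since
\begin{equation}\label{eq:finite}
\Ra>s_2s_3>\max\big(\alpha^4,\ \pi^4n_2^2n_3^2\big),
\end{equation}
$\Lambda_*$ is found by testing finitely many triples and wavenumbers.

\begin{theorem}[Two inputs attain exactly the rates up to $\Lambda_*$]\label{thm:rate}
Fix $\Pra,\Ra,L>0$ and consider the linearized layer \eqref{eq:layer}.
\begin{itemize}
\item[(i)] If the layer is resonant, then at one of its wavenumbers no two-input actuator attains any rate $\omega>\Lambda_*$. Neither does the four-input actuator formed by the tangential velocities and the temperatures of both plates.
\item[(ii)] For every finite $\omega\in(0,\Lambda_*]$ there are a real bounded finite-rank feedback to $(U_c,T_c)$, with $V_c\equiv0$, and a constant $C$ such that $E(t)\le Ce^{-2\omega t}E(0)$ for every initial state in $\cH$.
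\item[(iii)] If the layer is nonresonant, then for every $\tau>0$ and every initial state in $\cH$ there are real inputs $U_c,T_c\in C_c^\infty\big((0,\tau)\times\mathbb R/L\mathbb Z\big)$ which, with $V_c\equiv0$, give $E(\tau)=0$. They are linear in the initial state, and their $C^k$ norms are at most $C_kE(0)^{1/2}$, with $C_k$ depending on $k$, $\tau$ and the layer.
\item[(iv)] If the layer is nonresonant, then for every rate the Fredholm gains of \cite[Tables~I and~II]{KL26} can be chosen with $V_c\equiv0$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:rate} is proved in Section~\ref{sec:phys}, from the results of Section~\ref{sec:proof} on single wavenumbers.

\subsection{Where the third input is needed, and what omitting it costs}

Let $r(\Ra)$ be the least $r$ with the following property: for all $\Pra,\alpha>0$, some $r$-input actuator of the plant $(\Pra,\Ra,\alpha)$ attains every rate. Put
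\begin{equation}\label{eq:Rastar}
\Ra_*\coloneqq\pi^4\min_{a>0}\frac{(a+1)(a+9)(a+25)}{a}=43{,}103.7\ldots
\end{equation}

\begin{theorem}[Worst-case number of inputs rises from two to three at $\Ra_*$]\label{thm:count}\leavevmode
\begin{itemize}
\item[(i)] The Rayleigh numbers of the resonant plants form the interval $[\Ra_*,\infty)$, and
\[
r(\Ra)=2\quad\text{for }0<\Ra<\Ra_*,\qquad r(\Ra)=3\quad\text{for }\Ra\ge\Ra_* .
\]
\item[(ii)] For every $\Pra>0$ there are resonant plants with arbitrarily large $\Ra$. For a fixed period $L$ and a fixed upper bound on $\Ra$, only finitely many pairs $(\Pra,\Ra)$ give a resonant layer.
\item[(iii)] Every resonant rate satisfies $\Lambda>10\pi^2\max(1,\Pra)$. The infimum of $\Lambda/\max(1,\Pra)$ over all resonant plants is $10\pi^2$.
\end{itemize}
\end{theorem}

By (iii) and Theorem~\ref{thm:rate}(ii), an impermeable plate attains the rate $10\pi^2\max(1,\Pra)$ on every layer, and the constant $10$ is the largest for which this is true. By (ii), exact resonance is rare. Its effect extends to the neighboring plants.

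\begin{theorem}[Overshoot of two inputs is unbounded near a resonance]\label{thm:near}
Let $(\Pra,\Ra_0,\alpha)$ be resonant with rate $\Lambda$, and let $\omega>\Lambda$ and $\Ra\ne\Ra_0$. If a two-input actuator of the plant $(\Pra,\Ra,\alpha)$ attains the rate $\omega$ with overshoot $C$, then
\begin{equation}
C\ge\frac{\omega-\Lambda}{\sqrt{\Pra}\,\big|\sqrt{\Ra}-\sqrt{\Ra_0}\big|}.
\end{equation}
\end{theorem}

Three inputs do not have this defect. A change of $\Ra$ in \eqref{eq:plant} is a bounded perturbation of the closed loop, so the feedback of \cite{KL26}, designed at $\Ra_0$ for the rate $\omega+1$, keeps the rate $\omega$ with bounded overshoot for $\Ra$ near $\Ra_0$. Theorems~\ref{thm:count} and~\ref{thm:near} are proved in Section~\ref{sec:count}.

\section{Examples}\label{sec:ex}

Table~\ref{tab:res} lists six resonant plants, obtained by evaluating \eqref{eq:param}. Each makes the layer resonant when $L$ is an integer multiple of $2\pi/\alpha$. We call the eigenvector missed by $U_c$ and $T_c$ the \emph{hidden mode}.

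\begin{table}[h]
\caption{Resonant plants. Entries computed from \eqref{eq:param} are rounded.}\label{tab:res}
\centering
\begin{tabular}{@{}lcrrrr@{}}
\toprule
 & $(n_1,n_2,n_3)$ & $\Pra$ & $\alpha$ & $\Ra$ & $\Lambda$\\
\midrule
least Rayleigh number & $(1,3,5)$ & $1.118$ & $4.846$ & $43{,}104$ & $219.5$\\
unit Prandtl number & $(1,3,5)$ & $1$ & $4.911$ & $43{,}111$ & $208.9$\\
air & $(1,3,5)$ & $0.7$ & $4.247$ & $43{,}777$ & $164.5$\\
period $L=2$ & $(1,3,5)$ & $1.791$ & $\pi$ & $50{,}653$ & $240.7$\\
water & $(1,3,9)$ & $7$ & $2.631$ & $187{,}313$ & $804.0$\\
integer data & $(2,4,8)$ & $4/5$ & $2\sqrt2\,\pi$ & $2592\,\pi^4$ & $48\,\pi^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{The first family} For the triple $(1,3,5)$ the hidden mode is
\begin{equation}
\theta=\sin^5\pi y,\qquad V=(\alpha^2+25\pi^2-\Lambda)\sin^5\pi y-20\pi^2\sin^3\pi y .
\end{equation}
The functions $V,V',V'',\theta,\theta'$ all vanish at both plates. The mode acts on the plates only through the pressure, which is proportional to $V'''$ there, and only a normal velocity does work against the pressure.

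\paragraph*{A resonance with integer data} In the last row, $(s_1,s_2,s_3)=(12,24,72)\pi^2$. Condition \eqref{eq:res} says that $s(s-48)(s-60)$ equals $20736=8\cdot2592$ at $s=12$, $24$ and $72$. The hidden mode is
\begin{equation}
\theta=16\sin2\pi y-10\sin4\pi y+\sin8\pi y,\qquad V=24\pi^2\big(-24\sin2\pi y+10\sin4\pi y+\sin8\pi y\big).
\end{equation}

\paragraph*{The layer simulated in \cite{KL26}} The design at $\Pra=7$, $\Ra=10^6$ moves the eigenvalues to the right of $-100$. At $\Pra=7$ every resonant rate exceeds $70\pi^2\approx691$, so all of these eigenvalues can be placed without $V_c$.

\section{Analysis wavenumber by wavenumber}\label{sec:proof}

\subsection{Guide to this section}

The central statement is Proposition~\ref{prop:triple}, which shows that three properties of an eigenvalue coincide: resonance, multiplicity three, and the existence of a hidden mode. Section~\ref{sec:count} turns it into a count of inputs. Section~\ref{sec:hautus} makes the absence of hidden modes quantitative, and Section~\ref{sec:null} builds the null controls. The proofs of four supporting lemmas are deferred to the Appendix.

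\paragraph*{The finite-dimensional picture} A diagonal system \eqref{eq:act} with finitely many states is controllable exactly when the rows $\gamma_j$ belonging to each eigenvalue are linearly independent. Three rows in $\mathbb C^2$ never are, and this is the lower bound. For a finite decay rate only finitely many rows of the layer matter, so independence is also sufficient. Null control involves all rows at all wavenumbers. The independence must then hold uniformly, and for eigenvalues that are close as well as for those that are equal.

\subsection{Triple eigenvalues and the hidden mode}

Let $X=(V,\theta)\in\mathcal D(\cA)$ be real and smooth, and let $\lambda\in\mathbb R$. Put $\Lambda\coloneqq-\lambda$, $M\coloneqq\Lambda/\Pra$ and $F=(f,g)\coloneqq(\cA-\lambda)X$. Then
\begin{subequations}\label{eq:ode}
\begin{align}
V''''-(2\alpha^2-M)V''+\alpha^2(\alpha^2-M)V-R\theta&=\Pra^{-1}\Lap f,\label{eq:odeV}\\
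\theta''-(\alpha^2-\Lambda)\theta+V&=g.\label{eq:odeT}
\end{align}
\end{subequations}
Define
\begin{equation}\label{eq:J}
J(y)\coloneqq(V'')^2-2V'V'''+(2\alpha^2-M)(V')^2-\alpha^2(\alpha^2-M)V^2+R\big[(\theta')^2-(\alpha^2-\Lambda)\theta^2+2V\theta\big].
\end{equation}
Differentiating and using \eqref{eq:ode}, and then using the boundary conditions, we find
\begin{equation}\label{eq:Jprime}
J'=-2\,\Pra^{-1}V'\Lap f+2R\,\theta'g,\qquad\quad J=(V'')^2+R(\theta')^2\quad\text{at }y=0\text{ and }y=1 .
\end{equation}

\begin{proposition}[Resonances, triple eigenvalues and hidden modes coincide]\label{prop:triple}
Fix $\Pra,\Ra,\alpha>0$ and $\Lambda\in\mathbb R$. No eigenvalue of $\cA$ has multiplicity above three, and the following are equivalent.
\begin{itemize}
\item[(a)] The plant is resonant with rate $\Lambda$.
\item[(b)] $-\Lambda$ is an eigenvalue of $\cA$ of multiplicity three.
\item[(c)] $\cA X=-\Lambda X$ for some $X\ne0$ with $\beta[X]=0$.
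\end{itemize}
The vector in (c) also has $V''(0)=\theta'(0)=0$, and up to a factor it is
\begin{equation}\label{eq:hidden}
\theta=\sum_{i=1}^3\frac{\sin n_i\pi y}{n_i\prod_{k\ne i}(n_i^2-n_k^2)},\qquad V=(-\Lap-\Lambda)\theta .
\end{equation}
\end{proposition}

\begin{proof}
Eigenvectors solve \eqref{eq:ode} with $f=g=0$. This system has constant coefficients, so its solutions are smooth and extend to $\mathbb R$. They are parametrized by the six Cauchy data $(V,V',V'',V''',\theta,\theta')$ at any one point. Those with $V=V'=\theta=0$ at $y=0$ form a space $\mathcal Z$ of dimension three, which contains the eigenspace. Eliminating $V$, the system is equivalent to
\begin{equation}\label{eq:sixth}
\chi(-\Lap)\theta=0,\qquad V=(-\Lap-\Lambda)\theta,
\end{equation}
where $\chi$ is the monic cubic defined on the left of \eqref{eq:res}.

(a)$\Rightarrow$(b). By \eqref{eq:res} and \eqref{eq:sixth}, $\theta$ and $V$ are combinations of $\sin n_i\pi y$ and $\cos n_i\pi y$. The $n_i$ have equal parity, so every solution satisfies $X(y+1)=(-1)^{n_1}X(y)$. The boundary conditions at $y=0$ therefore imply those at $y=1$, and the eigenspace is all of $\mathcal Z$.

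(b)$\Rightarrow$(c). A linear map from a space of dimension three to $\mathbb C^2$ has a nonzero kernel.

(c)$\Rightarrow$(a). Passing to the real or the imaginary part, take $X$ real. By \eqref{eq:Jprime}, $J$ is constant and $J(1)=0$. Hence $J(0)=0$, and since $R>0$, $V''(0)=\theta'(0)=0$. The Cauchy data of $X$ at $y=0$ and at $y=1$ are thus
\[
(0,0,0,c_0,0,0)\qquad\text{and}\qquad(0,0,0,c_1,0,0),\qquad c_0c_1\ne0 .
\]
The system is invariant under translations and reflections of $y$. Comparing Cauchy data at $y=0$ gives
\[
X(-y)=-X(y),\qquad X(1-y)=-X(1+y),\qquad X(1+y)=(c_1/c_0)X(y).
\]
By the first two identities $\theta$ is smooth, odd and $2$-periodic, so $\theta=\sum_{n\ge1}t_n\sin n\pi y$ with rapidly decreasing coefficients. It is not zero, since $\theta=0$ forces $V=0$. By the third identity, $(-1)^n=c_1/c_0$ whenever $t_n\ne0$, so all such $n$ have the same parity. By \eqref{eq:sixth}, each such $n$ satisfies $\chi(\alpha^2+n^2\pi^2)=0$, so there are at most three.

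Now $\theta'(0)=0$, and \eqref{eq:odeT} gives $\theta'''(0)=(\alpha^2-\Lambda)\theta'(0)-V'(0)=0$. Therefore
\begin{equation}\label{eq:vander}
\sum_nn\,t_n=\sum_nn^3t_n=0 .
\end{equation}
These equations have no solution with exactly one or two nonzero terms. So there are exactly three, at some $n_1<n_2<n_3$, and they supply all the roots of $\chi$. This is \eqref{eq:res}. Solving \eqref{eq:vander} gives \eqref{eq:hidden}.
\end{proof}

\subsection{Counting inputs: proofs of Theorems~\protect\ref{thm:count} and~\protect\ref{thm:near}}\label{sec:count}

\begin{lemma}[$r$ inputs cannot move $r+1$ close eigenvalues with small overshoot]\label{lem:lower}
Suppose that $r+1$ of the $\lambda_j$ lie in $[-\Lambda-\varepsilon,-\Lambda+\varepsilon]$, with $\varepsilon\ge0$. If an $r$-input actuator attains a rate $\omega>\Lambda$ with overshoot $C$, then $C\varepsilon\ge\omega-\Lambda$. In particular, for $\varepsilon=0$ no such rate is attained.
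\end{lemma}

\begin{proof}
Let $G$ be the set of the $r+1$ indices. Choose a unit vector $(\ell_j)_{j\in G}$ with $\sum_{j\in G}\ell_j\gamma_j=0$. Start from $z_j(0)=\overline{\ell_j}$ on $G$ and $z_j(0)=0$ elsewhere, and put $\zeta(t)\coloneqq e^{\Lambda t}\sum_{j\in G}\ell_jz_j(t)$. The input drops out of its derivative:
\[
\dot\zeta=e^{\Lambda t}\sum_{j\in G}\ell_j(\lambda_j+\Lambda)z_j,\qquad|\dot\zeta|\le\varepsilon Ce^{-(\omega-\Lambda)t}.
\]
Since $\zeta(0)=1$ and $\zeta(t)\to0$, integration gives $1\le\varepsilon C/(\omega-\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
At $\Ra_0$, three eigenvalues equal $-\Lambda$ by Proposition~\ref{prop:triple}. By Proposition~\ref{prop:KL}(ii) and the min-max principle, the change from $\Ra_0$ to $\Ra$ moves each $\lambda_j$ by at most $\varepsilon\coloneqq\sqrt\Pra\,|\sqrt\Ra-\sqrt{\Ra_0}|$. Apply Lemma~\ref{lem:lower} with $r=2$.
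\end{proof}

\begin{lemma}[Eigenvalue count is uniform in the wavenumber]\label{lem:weyl}
Fix $\Pra,\Ra>0$. There is an integer $N\ge1$ such that, for every $\alpha>0$, each interval of length $\ell\ge1$ contains at most $N\sqrt\ell$ of the $\lambda_j$. Moreover, $\lambda_1\le\kappa-\mu\alpha^2$.
\end{lemma}

\begin{lemma}[Independent rows give the rate by finite-rank feedback]\label{lem:place}
In \eqref{eq:act} let $\lambda_1\ge\lambda_2\ge\cdots\to-\infty$, $\gamma_j\in\mathbb R^r$ and $\sum_j|\gamma_j|^2/(1+\lambda_j^2)<\infty$. Suppose that for each eigenvalue $\lambda>-\omega$ the vectors $\gamma_j$ with $\lambda_j=\lambda$ are linearly independent. Then a real linear feedback of finitely many coordinates attains the rate $\omega$.
\end{lemma}

For $\gamma_j=\beta_j$ the sum converges, because $|\beta_j|=O(j)$ and, by Lemma~\ref{lem:weyl}, $|\lambda_j|$ grows at least like $j^2$. By Proposition~\ref{prop:triple}, the independence holds unless the plant is resonant with a rate less than $\omega$.

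\begin{lemma}[Double eigenvalues occur at every Rayleigh number]\label{lem:double}
For all $\Ra,\alpha>0$ there is $\Pra>0$ at which $\cA$ has an eigenvalue of multiplicity at least two.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(i) Put $a\coloneqq\alpha^2/\pi^2$ and
\[
h(a)\coloneqq\frac{(a+1)(a+9)(a+25)}a=a^2+35a+259+\frac{225}a .
\]
Every triple in Definition~\ref{def:res} has $n_1\ge1$, $n_2\ge3$, $n_3\ge5$. So \eqref{eq:param} gives $\Ra\ge\pi^4h(a)\ge\Ra_*$ at every resonance.

Conversely, $h$ is strictly convex. Its minimizer $a_*=2.3789\ldots$ solves $2a^3+35a^2=225$, and the left side exceeds $229$ at $a=12/5$, so $a_*<12/5$. For the triple $(1,3,5)$,
\[
e_1^2-4e_2=\pi^4(189-70a-3a^2)>0\qquad\text{for }0<a\le12/5 .
\]
Hence every $a\in(0,a_*]$ gives a resonance with $\Ra=\pi^4h(a)$. These values fill $[\Ra_*,\infty)$.

We have $r(\Ra)\ge2$ by Lemmas~\ref{lem:double} and~\ref{lem:lower}, and $r(\Ra)\le3$ by \cite[Thm.~3]{KL26}. For $\Ra<\Ra_*$ no plant is resonant, so $(U_c,T_c)$ attains every rate by Lemma~\ref{lem:place}. For $\Ra\ge\Ra_*$ some plant has a triple eigenvalue, and Lemma~\ref{lem:lower} excludes $r=2$.

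(ii) For the triple $(1,3,n)$, with $n\ge5$ odd, the ratio $e_1^2/e_2$ tends to $(10+n^2)^2/(9+10n^2)$ as $\alpha\to0$ and to $3$ as $\alpha\to\infty$. For every large odd $n$ it therefore takes the value $(1+\Pra)^2/\Pra\ge4$ at some $\alpha$. The resulting resonance has $\Ra>9\pi^4n^2$ by \eqref{eq:finite}. For fixed $L$ and bounded $\Ra$, \eqref{eq:finite} leaves finitely many wavenumbers and triples, and each choice gives at most two pairs $(\Pra,\Ra)$.

(iii) By \eqref{eq:res}, $\Lambda$ and $\Lambda/\Pra$ are the roots of
\[
s^2-e_1s+e_2=(s-s_1-s_2)(s-s_3)+s_1s_2 .
\]
They are real, so $|s_3-s_1-s_2|\ge2\sqrt{s_1s_2}>s_1$. Since $s_1+s_2-s_3<s_1$, it follows that $s_3>s_1+s_2$. The right side is positive outside $(s_1+s_2,s_3)$, so both roots lie in that interval. The smaller root $s_-=\Lambda/\max(1,\Pra)$ thus exceeds $s_1+s_2>10\pi^2$. As $s_-\le e_1/2$,
\[
s_--s_1-s_2=\frac{s_1s_2}{s_3-s_-}\le\frac{2s_1s_2}{s_3-s_1-s_2}.
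\]
For the triples $(1,3,n)$ with $\alpha=1/n$ and $n\to\infty$ odd, $e_1^2\ge4e_2$ holds and $s_-\to10\pi^2$.
\end{proof}

\subsection{Hautus inequality uniform in the wavenumber}\label{sec:hautus}

\begin{proposition}[Shear stress and heat flux detect every approximate eigenvector of a nonresonant layer]\label{prop:hautus}
Let the layer $(\Pra,\Ra,L)$ be nonresonant. There is $K\ge1$ such that, for every $\alpha=\alpha_m$ with $m\ge1$, every $\lambda\in\mathbb R$ and every finite real combination $X$ of the $X_j$,
\begin{equation}\label{eq:hautus}
\|X\|_\cX^2\le K\big(\|(\cA-\lambda)X\|_\cX^2+|\beta[X]|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
We keep the notation of \eqref{eq:ode}--\eqref{eq:Jprime} and put $A_k\coloneqq\|V^{(k)}\|^2$. Since $V'\in H^1_0$, both $X'=(V',\theta')$ and $yX'$ belong to $\cX$. Poincar\'e's inequality and \eqref{eq:beta} give
\begin{equation}\label{eq:poinc}
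\|X\|_\cX\le\pi^{-1}\|X'\|_\cX,\qquad\|yX'\|_\cX\le(1+\pi^{-1})\|X'\|_\cX,\qquad\Pra^2\min(1,\Ra)\,J(1)\le|\beta[X]|^2 .
\end{equation}

\emph{Step 1: an identity for $J(1)$.} Multiply \eqref{eq:odeV} by $V$ and \eqref{eq:odeT} by $-R\theta$, and integrate:
\begin{subequations}\label{eq:en}
\begin{align}
A_2+(2\alpha^2-M)A_1+\alpha^2(\alpha^2-M)A_0-R\ip\theta V&=-\Pra^{-1}\ip Vf_\alpha,\label{eq:enV}\\
R\big[\|\theta'\|^2+(\alpha^2-\Lambda)\|\theta\|^2-\ip\theta V\big]&=-R\ip\theta g .
\end{align}
\end{subequations}
Integrate \eqref{eq:J}, using $-\int_0^1V'V'''\,\dd y=A_2$, and add both equations \eqref{eq:en}. This gives
\[
\int_0^1J\,\dd y=4A_2+2(2\alpha^2-M)A_1+2R\|\theta'\|^2+\Pra^{-1}\ip XF_\cX .
\]
By \eqref{eq:Jprime}, $\int_0^1yJ'\,\dd y=2\,\Pra^{-1}\ip{yX'}F_\cX$. Since $J(1)=\int_0^1(yJ)'\,\dd y$,
\begin{equation}\label{eq:rellich}
J(1)=4A_2+2(2\alpha^2-M)A_1+2R\|\theta'\|^2+\Pra^{-1}\ip{X+2yX'}F_\cX .
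\end{equation}

\emph{Step 2: removal of the spectral parameter.} Equation \eqref{eq:enV} can be written
\[
(M-\alpha^2)\|V\|_\alpha^2=\|V'\|_\alpha^2-R\ip\theta V+\Pra^{-1}\ip Vf_\alpha .
\]
Let $\rho\coloneqq A_1/\|V\|_\alpha^2\in[0,1]$, with $\rho\coloneqq0$ if $V=0$. Multiplying the last equation by $\rho$ gives an expression for $(M-\alpha^2)A_1$, and \eqref{eq:rellich} becomes
\begin{equation}\label{eq:rellich2}
\begin{split}
J(1)={}&2\|V'\|_\alpha^2+2R\|\theta'\|^2+2\big(A_2-\rho\|V'\|_\alpha^2\big)+2\rho R\ip\theta V\\
&+\Pra^{-1}\big[\ip{X+2yX'}F_\cX-2\rho\ip Vf_\alpha\big].
\end{split}
\end{equation}
The third term is nonnegative, because
\[
\big(A_2-\rho\|V'\|_\alpha^2\big)\|V\|_\alpha^2=\alpha^2(A_0A_2-A_1^2)\ge0
\]
by $A_1=-\ip V{V''}$ and the Cauchy--Schwarz inequality. For the fourth term, $\rho^2RA_0=\Ra\,\rho(1-\rho)A_1\le\Ra\,A_1/4$, so
\[
2\rho R\,|\ip\theta V|\le\sqrt{\Ra\,A_1}\;\frac{\sqrt R\,\|\theta'\|}\pi\le R\|\theta'\|^2+\frac{\Ra}{4\pi^2}A_1 .
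\]
By \eqref{eq:poinc}, the bracket in \eqref{eq:rellich2} has modulus at most $(2+5/\pi)\|X'\|_\cX\|F\|_\cX\le4\|X'\|_\cX\|F\|_\cX$. Multiply \eqref{eq:rellich2} by $\Pra$, and bound one of the two copies of $\|V'\|_\alpha^2$ below by $\alpha^2A_1$. The result is
\begin{equation}\label{eq:key}
\mu\|X'\|_\cX^2\le\Pra\,J(1)+4\|X'\|_\cX\|F\|_\cX+\Pra\Big(\frac\Ra{4\pi^2}-\alpha^2\Big)A_1 .
\end{equation}

\emph{Step 3: large wavenumbers.} If $\alpha^2\ge\Ra/(4\pi^2)$, the last term of \eqref{eq:key} can be dropped. Young's inequality then gives $\mu\|X'\|_\cX^2\le2\,\Pra\,J(1)+16\mu^{-1}\|F\|_\cX^2$. With \eqref{eq:poinc}, this is \eqref{eq:hautus} with a constant that depends only on $\Pra$ and $\Ra$.

\emph{Step 4: the remaining wavenumbers.} There are finitely many, so it suffices to find a constant for each. Suppose that none exists at some $\alpha_m$. Then there are $X^k$ and $\lambda^k$ with
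\[
\|X^k\|_\cX=1,\qquad F^k\coloneqq(\cA-\lambda^k)X^k\to0,\qquad\beta[X^k]\to0 .
\]
Here $A_1\le1$, so \eqref{eq:key} bounds $X^k$ in $H^2_0\times H^1_0$. A subsequence converges in $\cX$ to a unit vector $X$. The quadratic form
\[
\ip{\cA X^k}{X^k}_\cX=-\Pra\|\Lap V^k\|^2-\Pra R\|\theta^k\|_\alpha^2+2\,\Pra R\ip{V^k}{\theta^k}
\]
is bounded as well. Hence $\lambda^k=\ip{\cA X^k-F^k}{X^k}_\cX$ is bounded, and we may assume $\lambda^k\to\lambda$. Then $\cA X^k\to\lambda X$. As $\cA$ is closed, $\cA X=\lambda X$ and $X^k\to X$ in the graph norm. By the closed graph theorem this is convergence in $H^3\times H^2$, so $\beta[X]=0$. Proposition~\ref{prop:triple} now makes the layer resonant, a contradiction.
\end{proof}

Put $\delta\coloneqq(2K)^{-1/2}$. Let $G$ be a set of indices whose eigenvalues differ pairwise by at most $\delta$. Apply \eqref{eq:hautus} to $X=\sum_{j\in G}a_jX_j$, with $\lambda$ one of these eigenvalues. The first term on the right contributes at most $\frac12\|X\|_\cX^2$, so
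\begin{equation}\label{eq:packet}
\Big|\sum_{j\in G}a_j\beta_j\Big|\ge\delta\Big(\sum_{j\in G}a_j^2\Big)^{1/2}\qquad\text{for all real }(a_j)_{j\in G}.
\end{equation}
The number $\delta$ is the same at every wavenumber of the layer.

\subsection{Clusterwise null control}\label{sec:null}

\begin{proposition}[Uniformly independent rows give smooth null controls]\label{prop:null}
Let $\kappa\ge0$, an integer $N\ge1$, $\delta\in(0,1]$ and $\tau>0$ be given. Consider \eqref{eq:act} with $\kappa\ge\lambda_1\ge\lambda_2\ge\cdots$ and $\gamma_j\in\mathbb R^r$. Suppose that each interval of length $\ell\ge1$ contains at most $N\sqrt\ell$ of the $\lambda_j$. Suppose also that the $\gamma_j$, in place of the $\beta_j$, satisfy \eqref{eq:packet} on every set $G$ whose eigenvalues differ pairwise by at most $\delta$.

Then for each $z(0)\in\ell^2$ there is a smooth input $w$, supported in $[5\tau/8,7\tau/8]$, such that $z_j(\tau)=0$ for all $j$ and
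\begin{equation}\label{eq:cost}
\|w\|_{C^k}\le C_k\,e^{\lambda_1\tau/8}\|z(0)\|_{\ell^2},\qquad k\ge0 .
\end{equation}
The input is linear in $z(0)$ and real for real $z(0)$, and $C_k$ depends only on $k,\kappa,N,\delta,\tau$.
\end{proposition}

\begin{proof}
All constants below depend only on $\kappa,N,\delta,\tau$ and the order of differentiation. Put $\nu_j\coloneqq\kappa+1-\lambda_j\ge1$. The counting hypothesis gives $\nu_j\ge j^2/N^2$.

\emph{Step 1: clusters.} Let $\eta\coloneqq\delta/N$, link $j$ to $j+1$ when $\nu_{j+1}-\nu_j<\eta$, and call the resulting classes of indices clusters. A chain of $N+1$ linked indices would put $N+1$ eigenvalues in an interval of length one. So a cluster $G$ has at most $N$ elements, and its eigenvalues differ by less than $\delta$. By \eqref{eq:packet}, the matrix with rows $\gamma_j$, $j\in G$, has a real right inverse of norm at most $1/\delta$.

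\emph{Step 2: a signal for each cluster.} Define the entire function
\[
P_G(\nu)\coloneqq\prod_{i\notin G}\Big(1-\frac\nu{\nu_i}\Big)=\sum_{n\ge0}p_{G,n}\nu^n .
\]
Comparison with $\prod_{i\ge1}(1+N^2\nu/i^2)=\sinh(\pi N\sqrt\nu)/(\pi N\sqrt\nu)$ gives $|p_{G,n}|\le(\pi N)^{2n}/(2n+1)!$. Fix a function $\varphi\ge0$ of Gevrey order $3/2$, supported in $[\tau/8,3\tau/8]$, with integral one. Thus $|\varphi^{(n)}|\le B^{n+1}(n!)^{3/2}$ for some $B$. By the ratio test, the series
\[
\varphi_G\coloneqq\sum_{n\ge0}p_{G,n}\varphi^{(n)}
\]
converges in every $C^k$, with bounds independent of $G$. Integration by parts gives
\begin{equation}\label{eq:moment}
\int_0^\tau\varphi_G(t)e^{-\nu t}\,\dd t=P_G(\nu)\hat\varphi(\nu),\qquad\hat\varphi(\nu)\coloneqq\int_0^\tau\varphi(t)e^{-\nu t}\,\dd t\ge e^{-\nu\tau/2}\quad(\nu\ge0).
\end{equation}
In particular this moment vanishes at $\nu=\nu_i$ for every $i\notin G$.

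\emph{Step 3: a lower bound on the cluster.} Let $j\in G$. At most $N\sqrt{2\nu_j}$ factors of $P_G(\nu_j)$ have $\nu_i\le2\nu_j$, and each of them has modulus at least $\eta/(2\nu_j)$. For the other factors use $1-x\ge e^{-2x}$ on $[0,\frac12]$, together with
\[
\sum_{\nu_i>2\nu_j}\frac{\nu_j}{\nu_i}\le\int_0^\infty\min\Big(1,\frac{N^2\nu_j}{x^2}\Big)\dd x=2N\sqrt{\nu_j}.
\]
It follows that, for a constant $c>0$,
\begin{equation}\label{eq:Plow}
|P_G(\nu_j)|\ge\exp\Big(-N\sqrt{2\nu_j}\,\ln\frac{2\nu_j}\eta-4N\sqrt{\nu_j}\Big)\ge c\,e^{-\nu_j\tau/4}.
\end{equation}

\emph{Step 4: the input.} Use the right inverse of Step~1 to find $w_G\in\mathbb C^r$ with
\[
\gamma_j\cdot w_G=-\frac{e^{\lambda_j\tau}z_j(0)}{P_G(\nu_j)\hat\varphi(\nu_j)},\qquad j\in G .
\]
By \eqref{eq:moment} and \eqref{eq:Plow},
\[
\sum_G|w_G|\le C\sum_je^{-\nu_j\tau/4}|z_j(0)|\le Ce^{-\nu_1\tau/8}\,\|z(0)\|_{\ell^2}\sum_je^{-j^2\tau/(8N^2)} .
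\]
Hence the formula $w(\tau-t)\coloneqq e^{-(\kappa+1)t}\sum_Gw_G\varphi_G(t)$ defines a smooth input with the stated support, and \eqref{eq:cost} holds. For $j\in G$, only the cluster $G$ contributes to the $j$-th moment, so
\[
z_j(\tau)=e^{\lambda_j\tau}z_j(0)+\int_0^\tau e^{\lambda_jt}\,\gamma_j\cdot w(\tau-t)\,\dd t=e^{\lambda_j\tau}z_j(0)+(\gamma_j\cdot w_G)\,P_G(\nu_j)\hat\varphi(\nu_j)=0 .\qedhere
\]
\end{proof}

\section{Layer in physical variables}\label{sec:phys}

At the wavenumber zero, $v=0$. The horizontal means of $u$ and $\theta$ solve two separate heat equations, with the diffusivities $D=\Pra$ and $D=1$, and the means of $U_c$ and $T_c$ are their Dirichlet data at $y=1$. In the sine basis each is a system \eqref{eq:act} with
\begin{equation}\label{eq:mean}
r=1,\qquad\lambda_j=-D\pi^2j^2,\qquad\gamma_j=(-1)^{j+1}\sqrt2\,D\pi j .
\end{equation}
These systems satisfy the hypotheses of Lemma~\ref{lem:place} for every $\omega$, and those of Proposition~\ref{prop:null} for large $N$ and small $\delta$.

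\begin{lemma}[Fredholm design of a nonresonant plant needs no normal velocity]\label{lem:fred}
At a nonresonant plant, the free choices in \cite[Tables~I and~II]{KL26} can be made so that the gain of $V_c$ is zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) At a wavenumber that is resonant with rate $\Lambda_*$, the eigenvalue $-\Lambda_*$ is triple by Proposition~\ref{prop:triple}. Lemma~\ref{lem:lower}, with $\varepsilon=0$, gives the first claim.

For the second claim, include the normalized hidden mode in the eigenbasis, as $X_j$. By \eqref{eq:modal} and its reflection in $y=\frac12$, the four inputs enter the equation for $z_j$ with coefficients proportional to $V_j''(1)$, $\theta_j'(1)$, $V_j''(0)$ and $\theta_j'(0)$. All four vanish. So $z_j(t)=e^{-\Lambda_*t}z_j(0)$ under every such input.

(ii) By Lemma~\ref{lem:weyl}, all but finitely many wavenumbers have $\lambda_1\le-\omega$. With zero input these decay at the rate $\omega$, with overshoot one. No plant of the layer has a resonant rate below $\omega$, so Lemma~\ref{lem:place} applies with $\gamma_j=\beta_j$ at each remaining $m\ge1$. It also applies to \eqref{eq:mean}. Use the conjugate input at $-m$. The resulting feedback is real, bounded and of finite rank, and Parseval's identity gives the estimate on $E$.

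(iii) By Lemma~\ref{lem:weyl} and \eqref{eq:packet}, Proposition~\ref{prop:null} applies at every $m\ge1$ with the same $\kappa$, $N$ and $\delta$. Since $\lambda_1\le\kappa-\mu\alpha_m^2$, it gives Fourier coefficients $U_m,T_m$ of the inputs with
\[
\|(U_m,T_m)\|_{C^k}\le C_k\,e^{-\mu\alpha_m^2\tau/8}E(0)^{1/2}.
\]
Take their conjugates at $-m$, and at $m=0$ the real inputs that Proposition~\ref{prop:null} gives for \eqref{eq:mean}. The Fourier series of $U_c$ and $T_c$ converge with all derivatives in $t$ and $x$. Their sums are real and are supported in $5\tau/8\le t\le7\tau/8$. Every coordinate of the state, at every wavenumber, vanishes at $t=\tau$.

(iv) Apply Lemma~\ref{lem:fred} at each actuated wavenumber. The mean-field feedback of \cite{KL26} does not use $V_c$.
\end{proof}

\section{Conclusions}

As a statement about all layers and all rates, the theorem of \cite{KL26} uses the least possible number of inputs. For an individual layer the normal velocity can be dropped exactly when the finite test \eqref{eq:param} finds no resonance, and rapid stabilization then improves to null controllability in any time. Measured by the attainable rate, the tangential velocity and the temperature of one plate are an optimal pair. No other two inputs do better, and adding the same two on the opposite plate gains nothing.

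The construction also reaches the three-dimensional layer, whose plate has four inputs. At a horizontal wave vector of length $\alpha$, the linearization splits into the plant \eqref{eq:plant} and the Dirichlet heat equation $q_t=\Pra\Lap q$ for the horizontal velocity $q$ normal to the wave vector. Let $a\coloneqq(\sqrt{541}-19)/2$, so that $a^2+19a=45$, and take
\begin{equation}
\alpha=\pi\sqrt a,\qquad\Pra=\frac{2a+19}{a+16},\qquad\Ra=\pi^4(399+21a)\approx43{,}223,\qquad\Lambda=\pi^2(2a+19).
\end{equation}
These values satisfy \eqref{eq:res} with the triple $(1,3,5)$. In addition, $-\Lambda=-\Pra(\alpha^2+16\pi^2)$ is the eigenvalue of $q=\sin4\pi y$. The multiplicity is four, and by Lemma~\ref{lem:lower} no three inputs at this wave vector attain a rate above $\Lambda$.

Two questions are not settled here. Theorem~\ref{thm:near} is only a lower bound, and we have not shown that two inputs achieve an overshoot of that order. Also, the quadratic terms of the Boussinesq equations couple the wavenumbers, so our lower bounds do not exclude controls of the nonlinear layer that reach the hidden mode through those terms.

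\appendix[Proofs of supporting results]

\subsection{Spectrum of the plant}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
For $\sigma>0$, the left sides of \eqref{eq:roots} have the derivatives
\[
\frac{\sin\sigma+\sigma}{2\cos^2(\sigma/2)}>0\qquad\text{and}\qquad\frac{\sin\sigma-\sigma}{2\sin^2(\sigma/2)}<0 .
\]
So the first equation has exactly one root in each interval $((2k-1)\pi,2k\pi)$, $k\ge1$, and the second has exactly one in each interval $(2k\pi,(2k+1)\pi)$, $k\ge1$. There are no others, by the signs of the two sides and because $\sigma\cot\frac\sigma2<2<\alpha\coth\frac\alpha2$ on $(0,\pi)$. Hence $n\pi<\sigma_n<(n+1)\pi$ for all $n$ and $\alpha$.

If $k\ge2$ of the $\lambda_n^S$ lie in an interval of length $\ell$, then $\Pra\,\pi^2(k-2)^2\le\ell$. If $k\ge1$ of the $\delta_n$ do, then $\pi^2(k-1)^2\le\ell$. By the min-max principle, $\lambda_j$ is within $\kappa$ of the $j$-th eigenvalue of $\cS$. An interval of length $\ell$ therefore contains at most
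\[
3+\pi^{-1}\big(1+\Pra^{-1/2}\big)\sqrt{\ell+2\kappa}
\]
of the $\lambda_j$. For $\ell\ge1$ this is at most $N\sqrt\ell$, with $N$ independent of $\alpha$. Finally, $\cS\le-\mu\alpha^2$, which gives the bound on $\lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
We move the Prandtl number across one of the pairs of opposite parity found in \cite[Lemma~1]{KL26}. Give $\delta_k$ and $\lambda^S_{k-1}$ the label $k$. By Proposition~\ref{prop:KL}(iii), for each $k\ge2$ the symmetric and the antisymmetric subspace each contain exactly one eigenvector of $\cS$ with the label $k$.

Let $n$ be large and $|\Pra-1|\le1/(2n)$. Uniformly in $k$ and $\Pra$, we have $\delta_k=-\pi^2k^2+O(1)$ and $\lambda^S_{k-1}=-\Pra\,\pi^2k^2+O(1)$. Up to $O(1)$, the eigenvalues with label $n$ are within $\pi^2n/2$ of $-\pi^2n^2$. Those with smaller labels exceed $-\pi^2n^2$ by at least $3\pi^2n/2-O(1)$, and those with larger labels fall below it by at least as much. So, within each parity, the position of the label $n$ in the ordered spectrum of $\cS$ is constant on this interval of $\Pra$.

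Let $\lambda^+(\Pra)$ and $\lambda^-(\Pra)$ be the eigenvalues of $\cA$ in these positions, on the symmetric and the antisymmetric subspace. By Proposition~\ref{prop:KL}(ii) and the min-max principle, they are continuous in $\Pra$ and lie within $\kappa=O(1)$ of the corresponding eigenvalues of $\cS$. At $\Pra=1\pm1/(2n)$,
\[
\lambda^S_{n-1}-\delta_n=\mp\pi^2n/2+O(1).
\]
For large $n$, the difference $\lambda^+-\lambda^-$ thus changes sign, and so it vanishes at some $\Pra$. The two eigenvectors there have opposite parity and are independent.
\end{proof}

\subsection{Feedback without the normal velocity}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues above $-\omega$. If there are none, take $w=0$. Otherwise the first $d$ equations of \eqref{eq:act} are controllable, by the Hautus test. Choose a real feedback of $z_1,\dots,z_d$ that places their poles at distinct real points $\xi_1,\dots,\xi_d<-\omega$, none of them equal to any $\lambda_j$. Then $w(t)=\sum_{k\le d}w_ke^{\xi_kt}$ with $|w_k|\le C\|z(0)\|_{\ell^2}$, and the first $d$ coordinates decay at the rate $\omega$. For $j>d$,
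\[
z_j(t)=e^{\lambda_jt}z_j(0)+\sum_{k\le d}\frac{\gamma_j\cdot w_k}{\xi_k-\lambda_j}\big(e^{\xi_kt}-e^{\lambda_jt}\big).
\]
Every exponential here is at most $e^{-\omega t}$, and $\sum_j|\gamma_j|^2/|\xi_k-\lambda_j|^2<\infty$ for each $k$. The estimate follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fred}]
We use the notation of \cite[Tables~I and~II]{KL26}, where the inputs are ordered $(V_c,U_c,T_c)$ and $B$ is the matrix of their modal coefficients. The gain there is $[K_L\ \,0]+\Xi\Psi^{-1}W^{-1}$. The columns of $\Xi$ vanish on the low block, have zero first entry on the tail, and are multiples of vectors $\hat c_k$ on the middle clusters. So the gain of $V_c$ is zero if the first row of $K_L$ and the first entries of the $\hat c_k$ are zero.

The tables impose two requirements on these choices. In step~4, $K_L$ must place the poles of the low block at prescribed distinct points. In step~7, for each eigenvalue $\lambda$ of a middle cluster, the square matrix $(\ell_jB\hat c_k)$ must be invertible. Here $\ell_j$ runs over the rows of $W^{-1}$ with $\lambda_j=\lambda$, and $k$ over the indices assigned to $\lambda$.

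Let $B_{\rm F}$ consist of the last two columns of $B$. Its rows are the $\beta_j$, up to a nonzero factor in each column. By Proposition~\ref{prop:triple}, every finite block $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ passes the Hautus test with the corresponding rows of $B_{\rm F}$. Hence $K_L$ can be chosen with zero first row. Call its other two rows $K_{\rm F}$.

Take $n$ large enough to include the middle clusters. The matrix $W$ is block lower triangular, so truncating it commutes with inverting it. By step~5 its columns are eigenvectors of $A+B_{\rm F}[K_{\rm F}\ \,0]$, so the $\ell_j$ are independent left eigenvectors of this matrix for the eigenvalue $\lambda$. If a combination $\ell$ of them has $\ell B_{\rm F}=0$, then $\ell A=\lambda\ell$, and the Hautus test gives $\ell=0$. The rows $\ell_jB_{\rm F}\in\mathbb C^2$ are therefore independent. Choose vectors of $\mathbb C^2$ dual to them and prefix a zero entry to each. With these as the $\hat c_k$, the matrix of step~7 is the identity.
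\end{proof}

\begin{thebibliography}{99}

\bibitem{KL26} M.~Krstic and E.~Lavretsky, ``Rayleigh--B\'enard stabilization by Fredholm backstepping,'' arXiv:2610.15943, 2026.

\bibitem{PS40} A.~Pellew and R.~V. Southwell, ``On maintained convective motion in a fluid heated from below,'' \emph{Proc. R. Soc. Lond. A}, vol.~176, pp.~312--343, 1940.

\bibitem{Fat66} H.~O. Fattorini, ``Some remarks on complete controllability,'' \emph{SIAM J. Control}, vol.~4, pp.~686--694, 1966.

\bibitem{BT14} M.~Badra and T.~Takahashi, ``On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~20, pp.~924--956, 2014.

\bibitem{Ros97} L.~Rosier, ``Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~2, pp.~33--55, 1997.

\bibitem{Cer10} E.~Cerpa, ``Null controllability and stabilization of the linear Kuramoto--Sivashinsky equation,'' \emph{Commun. Pure Appl. Anal.}, vol.~9, pp.~91--102, 2010.

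\bibitem{BKS26} L.~Bhan, M.~Krstic, and Y.~Shi, ``Rapid Fredholm stabilization of the Kuramoto--Sivashinsky equation with unrestricted, spatially-varying anti-diffusion,'' arXiv:2610.08764, 2026.

\bibitem{K26} M.~Krstic, ``Fredholm backstepping with Heymann pre-feedback for linearized Navier--Stokes 2D channel,'' arXiv:2609.19331, 2026.

\bibitem{KM26} M.~Krstic and I.~Munteanu, ``Fredholm backstepping for the linearized Cahn--Hilliard--Navier--Stokes channel,'' arXiv:2612.07808, 2026.

\bibitem{CMR18} S.~Chowdhury, D.~Mitra, and M.~Renardy, ``Null controllability of the incompressible Stokes equations in a 2-D channel using normal boundary control,'' \emph{Evol. Equ. Control Theory}, vol.~7, pp.~447--463, 2018.

\bibitem{LB19} K.~Le Balc'h, ``Approximate controllability of the linearized Boussinesq system in a two dimensional channel,'' arXiv:1912.12245, 2019.

\bibitem{Rel40} F.~Rellich, ``Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral,'' \emph{Math. Z.}, vol.~46, pp.~635--636, 1940.

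\bibitem{RTTT05} K.~Ramdani, T.~Takahashi, G.~Tenenbaum, and M.~Tucsnak, ``A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator,'' \emph{J. Funct. Anal.}, vol.~226, pp.~193--229, 2005.

\bibitem{FR71} H.~O. Fattorini and D.~L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Ration. Mech. Anal.}, vol.~43, pp.~272--292, 1971.

\bibitem{BBM20} A.~Benabdallah, F.~Boyer, and M.~Morancey, ``A block moment method to handle spectral condensation phenomenon in parabolic control problems,'' \emph{Ann. H. Lebesgue}, vol.~3, pp.~717--793, 2020.

\bibitem{LMR00} B.~Laroche, P.~Martin, and P.~Rouchon, ``Motion planning for the heat equation,'' \emph{Int. J. Robust Nonlinear Control}, vol.~10, pp.~629--643, 2000.

\end{thebibliography}

\end{document}
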